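# Energy norm error bounds for minimal polynomial extrapolation without the condition number

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let minimal polynomial extrapolation, or equivalently the Arnoldi method, be applied to $Cx=b$, where the hermitian part $C_{\rm h}$ is positive definite and the numerical range of $C$ lies in the sector $|\arg z|\le\theta<\pi/2$. The known bound for the relative error in the energy norm induced by $C_{\rm h}$ is the ideal GMRES quantity $\Gamma_k$ times a factor proportional to $\sqrt{\operatorname{cond}(C_{\rm h})}$. We prove that this factor can be replaced by $\min\{k,\,1+\log\operatorname{cond}(C_{\rm h})\}^{2\theta/\pi}$ times a constant depending only on $\theta$. For every $\theta>0$ this order is best possible, for this or any other method that uses the same Krylov subspace. The main step compares the energy and Euclidean norms of a polynomial in $C$ in terms of its degree and $\theta$ alone.

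**Keywords:** Minimal polynomial extrapolation, Arnoldi method, Krylov subspace methods, ideal GMRES, energy norm, sectorial matrices.

## 1. Introduction

This work concerns the error of the minimal polynomial extrapolation (MPE) of Cabay and Jackson [4] on the sequence $x_{j+1}=Ax_j+b$, when $C=I-A$ has a positive definite hermitian part $C_{\rm h}$. Sidi [15] showed that on such sequences MPE coincides with the Arnoldi method of Saad [13], and reduced rank extrapolation (RRE) with GMRES [14]. He bounded the errors of both in terms of

$$\Gamma_k=\min_{Q\in\pi_k}\|Q(C)\|,\qquad \pi_k=\{Q:\ \deg Q\le k,\ Q(0)=1\},$$

a quantity now known as ideal GMRES [9]. RRE reduces the residual at least by the factor $\Gamma_k$. For the error $e_k$ of MPE in the energy norm $\|x\|'=\|C_{\rm h}^{1/2}x\|$, Theorem 4.5 of [15] gives

$$\|e_k\|'\le L\sqrt{\kappa}\;\Gamma_k\|e_0\|',\qquad \kappa=\operatorname{cond}(C_{\rm h}),\quad L=1/\cos\theta, \tag{1.1}$$

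where $\theta$ is the half-angle of the smallest sector $|\arg z|\le\theta$ containing the numerical range of $C$. The factor $\sqrt\kappa$ is absent when $C$ is normal. It can be arbitrarily large with $\theta$ bounded, as happens when the mesh for a coercive elliptic problem is refined. We ask what the correct factor is. The answer, up to constants depending on $\theta$, is

$$\min\{k,\ 1+\log\kappa\}^{2\theta/\pi}.$$

Later work has compared the residuals of the two methods [3,16]. In particular, Chen and Meurant [5] proved that the best Arnoldi residual up to step $k$ is within a factor $\sqrt{k+1}$ of the $k$th GMRES residual. There are also good estimates of $\Gamma_k$ by means of the numerical range, for example [2,7]. These results are stated in the Euclidean norm, and converting them to the energy norm brings back $\sqrt\kappa$. We know of no earlier bound of the form (1.1), valid for all such $C$, whose factor is independent of both $\kappa$ and the order of $C$.

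The question is related to Kato's square root problem. Kato [10] proved that $\|C^{*\alpha}x\|\le\tan(\pi(1+2\alpha)/4)\|C^\alpha x\|$ for $0\le\alpha<\frac12$, and McIntosh [12] showed that no such comparison holds for general sectorial operators when $\alpha=\frac12$; see also [1,6]. Taking $\alpha$ close to $\frac12$ in Kato's inequality leads to a factor of order $\log\kappa$ in (1.1), but not to one free of $\kappa$.

In Section 2 we fix the notation and prove an auxiliary comparison between $\|x\|'$ and $\|C^{1/2}x\|$. In Section 3 we prove the main inequality,

$$\|Q(C)\|'\le 120\,L\,(12k)^{2\theta/\pi}\,\|Q(C)\|,\qquad \deg Q\le k,\quad k\ge 1,$$

and deduce the error bound for MPE. In Section 4 we show that the order of this bound is attained for every $\theta>0$, by real matrices with positive eigenvalues and well conditioned eigenvectors. We also show that $\Gamma_k$ can be arbitrarily small while, for a suitable initial vector, no polynomial in $\pi_k$ appreciably reduces the energy norm of the error.

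Exact arithmetic is assumed throughout. Optimality refers to the dependence on $k$ and $\kappa$ for fixed $\theta$; the constants are not claimed to be best possible.

## 2. The energy norm and the square root of $C$

### 2.1. *Notation and the Galerkin property of MPE*

We work in $\mathbb C^N$ with $(x,y)=x^*y$. The operator norms induced by $\|x\|$ and $\|x\|'$ are denoted by the same symbols. For any square matrix $D$ we write $D_{\rm h}=\frac12(D+D^*)$ and $\operatorname{Im}D=(D-D^*)/2\mathrm i$. We abbreviate $(D^*)^{-1}$ to $D^{-*}$.

For $0\le\theta<\pi/2$ let $\mathcal S_\theta$ be the class of square matrices $C$, of any order, such that $C_{\rm h}$ is positive definite and $|\arg(x,Cx)|\le\theta$ for all $x\ne0$. We put

$$L=1/\cos\theta,\qquad \beta=2\theta/\pi<1.$$

Every $C$ with $C_{\rm h}$ positive definite lies in $\mathcal S_\theta$ for $\theta=\arctan\Lambda$, where $\Lambda$ is the spectral radius of $C_{\rm h}^{-1}(C-C_{\rm h})$. Then $L=\sqrt{1+\Lambda^2}$, as in [15]. The class $\mathcal S_\theta$ is closed under adjoints, congruences, direct sums, and orthogonal compressions to subspaces.

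If $C\in\mathcal S_\theta$, then $C=C_{\rm h}^{1/2}(I+\mathrm iB)C_{\rm h}^{1/2}$ with $B$ hermitian and $\|B\|\le\tan\theta$. Consequently $(C^{-1})_{\rm h}=C_{\rm h}^{-1/2}(I+B^2)^{-1}C_{\rm h}^{-1/2}$, and

$$|(x,Cy)|\le L\|x\|'\|y\|',\qquad \|C\|\le L\|C_{\rm h}\|,\qquad \|C_{\rm h}^{-1}\|\le L^2\|C^{-1}\|. \tag{2.1}$$

Let $s=C^{-1}b$, let $s_k$ be the MPE approximation formed from $x_0,\dots,x_{k+1}$, and let $e_k=s_k-s$. Once the method has terminated we set $s_k=s$. By [15, Section 2], $e_k$ is the unique vector satisfying

$$e_k\in e_0+W,\qquad Ce_k\perp W,\qquad W=\operatorname{span}\{Ce_0,\dots,C^ke_0\}.$$

The set $e_0+W$ consists of the vectors $Q(C)e_0$ with $Q\in\pi_k$. Hence $\|e_k\|'^2\le|(e_k,Ce_k)|=|(Q(C)e_0,Ce_k)|$, and (2.1) gives

$$\|e_k\|'\le L\|Q(C)e_0\|'\qquad\text{for all }Q\in\pi_k. \tag{2.2}$$

This is part of [15, Theorem 4.4], whose argument goes back to Widlund [18]. Our task is therefore to compare $\|Q(C)\|'$ with $\|Q(C)\|$.

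### 2.2. *Comparison of $\|x\|'$ with $\|C^{1/2}x\|$*

All logarithms and powers are principal ones. The first lemma is standard.

**Lemma 2.1.** *If $T\in\mathcal S_\theta$, then $\|\operatorname{Im}\log T\|\le\theta$.*

**Proof.** The matrix $S=\mathrm e^{\mathrm i\theta}T$ satisfies $\operatorname{Im}S\ge0$, has no eigenvalue in $(-\infty,0]$, and has $\log S=\log T+\mathrm i\theta I$. From $\log S=\int_0^\infty[(1+t)^{-1}I-(S+tI)^{-1}]\,\mathrm dt$ we obtain

$$\operatorname{Im}\log S=\int_0^\infty(S+tI)^{-*}(\operatorname{Im}S)(S+tI)^{-1}\,\mathrm dt\ge0 .$$

Thus $\operatorname{Im}\log T\ge-\theta I$. The same argument applied to $T^*$ gives $\operatorname{Im}\log T\le\theta I$. □

The next lemma concerns a Schur multiplier whose logarithmic growth in $N$ is known from Davies [8] and Mathias [11]. We include a proof because the constant $2/\pi$ determines our exponent.

**Lemma 2.2.** *Let $r_1,\dots,r_N>0$ and $\Delta=\log(\max r_j/\min r_j)$. If the $N\times N$ matrices $X$ and $Y$ are related by $X_{jl}=\dfrac{r_j-r_l}{r_j+r_l}Y_{jl}$, then*

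$$\|X\|\le\frac2\pi\log\big(\min\{4N,\ \mathrm e(1+2\Delta/\pi)\}\big)\,\|Y\|.$$

**Proof.** We may assume $N\ge2$ and $\Delta>0$. Let $\xi_j$ be independent exponential random variables with rates $r_j$. The expectation of $\operatorname{sgn}(\xi_l-\xi_j)$ is $(r_j-r_l)/(r_j+r_l)$. Our multiplier is thus an average of multipliers that become $\operatorname{sgn}(j-l)$ after a permutation of the indices.

With $t_m=(2m-1)\pi/N$ we have, for integers $d$,

$$\operatorname{sgn}d=\frac1N\sum_{m=1}^N\cot(t_m/2)\sin(dt_m),\qquad |d|<N.$$

Indeed, $\cot(t/2)\sin(dt)=1+2\sum_{p=1}^{d-1}\cos(pt)+\cos(dt)$ for $d\ge1$, and $\sum_m\cos(pt_m)=0$ for $0<p<N$. Entrywise multiplication by $\mathrm e^{\mathrm i(j-l)t}$ is a unitary similarity. The norm of the multiplier is therefore at most

$$\frac1N\sum_{m=1}^N|\cot(t_m/2)|\le\frac4\pi\sum_{m\le N/2}\frac1{2m-1}\le\frac4\pi+\frac2\pi\log\frac N2\le\frac2\pi\log(4N) .$$

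For the other bound let $U_t=\operatorname{diag}(r_j^{\mathrm it})$. The formula $\tanh(u/2)=2\int_0^\infty\sin(ut)/\sinh(\pi t)\,\mathrm dt$, with $u=\log(r_j/r_l)$, gives

$$X=\int_0^\infty\frac{U_tYU_t^*-U_t^*YU_t}{\mathrm i\sinh\pi t}\,\mathrm dt.$$

The commutator of $\operatorname{diag}(\log r_j)$ and $Y$ has norm at most $\Delta\|Y\|$, so the numerator has norm at most $2\min\{1,t\Delta\}\|Y\|$. Splitting the integral at $t=1/\Delta$, we find

$$\|X\|\le\frac2\pi\Big(1+\log\coth\frac\pi{2\Delta}\Big)\|Y\|.$$

The result follows from $\coth u\le1+1/u$. □

**Lemma 2.3.** *Let $C\in\mathcal S_\theta$ have order $N$, and put $\nu=\min\{4N,\ 4+\log(L\kappa)\}^{\beta}$. Then*

$$\nu^{-1/2}\|x\|'\le\|C^{1/2}x\|\le L\nu^{1/2}\|x\|'\qquad\text{for all }x. \tag{2.3}$$

*Consequently $\|D\|'\le L\nu\|D\|$ for every $D$ that commutes with $C$.*

**Proof.** Let $R=C^{1/2}=\pi^{-1}\int_0^\infty t^{-1/2}C(C+tI)^{-1}\mathrm dt$, and let $\mu$ be the smallest eigenvalue of $C_{\rm h}$. Since $\|(C+tI)^{-1}\|\le1/(\mu+t)$, the hermitian part of $C(C+tI)^{-1}=I-t(C+tI)^{-1}$ is at least $\mu(\mu+t)^{-1}I$. Also $\|C(C+tI)^{-1}\|\le\min\{1,\|C\|/t\}$. Hence $R_{\rm h}\ge\mu^{1/2}I$ and $\|R\|\le(4/\pi)\|C\|^{1/2}$. By (2.1), the number $\Delta=\log\operatorname{cond}(R_{\rm h})$ is at most $\log(4/\pi)+\frac12\log(L\kappa)$, and so

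$$\mathrm e(1+2\Delta/\pi)\le4+\log(L\kappa). \tag{2.4}$$

The matrix $T=R^{-*}R=R^{-*}CR^{-1}$ is congruent to $C$, so $T\in\mathcal S_\theta$. It satisfies $RTR^{-1}=T^{-*}$. For $Z=\log T$ this implies $RZ+Z^*R=0$. Adding this equation to its adjoint gives

$$R_{\rm h}Z+Z^*R_{\rm h}=0.$$

Write $Z=X+\mathrm iY$ with $X$ and $Y$ hermitian. In an orthonormal basis in which $R_{\rm h}=\operatorname{diag}(r_j)$, the last equation reads

$$X_{jl}=-\mathrm i\,\frac{r_j-r_l}{r_j+r_l}\,Y_{jl}.$$

Lemmas 2.1 and 2.2 and (2.4) yield $\|X\|\le\log\nu$. Since $X$ is the hermitian part of $Z$, it follows that $\|T^{\pm1}\|=\|\mathrm e^{\pm Z}\|\le\mathrm e^{\|X\|}\le\nu$.

Thus $\|T_{\rm h}\|\le\nu$, and (2.1) applied to $T$ gives $\|T_{\rm h}^{-1}\|\le L^2\nu$. Now (2.3) follows from $\|x\|'^2=(Rx,T_{\rm h}Rx)$. The last assertion holds because $D$ commutes with $R$. □

## 3. Error bounds that depend only on the degree

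The computation of $s_k$ takes place in a subspace of dimension at most $k+1$, which suggests applying Lemma 2.3 to the compression $\hat C$ of $C$ to that subspace. However, this produces $\|Q(\hat C)\|$, which is not controlled by $\|Q(C)\|$. Even for hermitian $C$, the matrix $\hat C$ may have an eigenvalue in a gap of the spectrum of $C$, where $Q$ is large.

Instead we write $Q(C)$ as a product of three factors. The middle one is controlled by $\|Q(C)\|$. The outer ones are rational functions of degree at most $2k$ that are controlled on the whole right half-plane, and compression is applied only to them.

### 3.1. *A factorization of polynomials*

For real $t\neq0$ and $\rho>0$ let

$$\omega(t,\rho)=\frac{\rho|t|}{t^2+\rho^2}.$$

As a function of $\rho$, this increases for $\rho\le|t|$ and decreases for $\rho\ge|t|$.

**Lemma 3.1.** *Let $\rho_1,\dots,\rho_k>0$ and $\sigma_0(t)=\sum_j\omega(t,\rho_j)$. There is a set $\mathcal T$ of at most $2k$ positive numbers such that $\sigma(t)=\sum_{\tau\in\mathcal T}\omega(t,\tau)$ satisfies*

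$$\min\{\tfrac25,\ \sigma_0(t)\}\le\sigma(t)\le3\qquad\text{for all }t\ne0 .$$

**Proof.** Call the numbers $2^m$, $m\in\mathbb Z$, dyadic. For $j=1,\dots,k$ in turn, let $\tau_j^+$ be the smallest dyadic number $\ge\rho_j$ that differs from $\tau_1^+,\dots,\tau_{j-1}^+$. Similarly, let $\tau_j^-$ be the largest dyadic number $\le\rho_j$ that differs from $\tau_1^-,\dots,\tau_{j-1}^-$. Let $\mathcal T$ be the set of all the $\tau_j^\pm$.

We may take $t>0$. The sum of a nonnegative unimodal function over the integers is at most its maximum plus its integral. Hence

$$\sigma(t)\le\sum_{m\in\mathbb Z}\omega(t,2^m)\le\frac12+\frac{\pi}{2\log2}<3 .$$

If $\mathcal T$ meets $[t/2,2t]$, then $\sigma(t)\ge\frac25$. Otherwise the dyadic numbers in $[t,2t)$ and $(t/2,t]$ were never chosen. It follows that $\rho_j\le\tau_j^+<t$ when $\rho_j\le t$, and that $t<\tau_j^-\le\rho_j$ when $\rho_j>t$. The $k$ elements of $\mathcal T$ assigned to the $\rho_j$ in this way are distinct. Each contributes at least $\omega(t,\rho_j)$ to $\sigma(t)$, so $\sigma(t)\ge\sigma_0(t)$. □

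**Lemma 3.2.** *Let $Q$ be a polynomial of degree $k\ge1$ with $Q(0)=0$. There are rational functions $g_0,g_1,g_2$ and*

$$\psi(z)=\sum_{\tau\in\mathcal T}\frac{c_\tau}{z+\tau},\qquad \mathcal T\subset(0,\infty),\quad|\mathcal T|\le2k,$$

*such that*

$$Q=z\psi^2\,(g_0+g_1Q+g_2Q^2) \tag{3.1}$$

*and, throughout $\operatorname{Re}z>0$,*

$$|z\psi(z)^2|\le3,\qquad|g_0(z)|\le4,\qquad|g_1(z)|\le5,\qquad|g_2(z)|\le4. \tag{3.2}$$

**Proof.** For a polynomial $F$ put $\tilde F(z)=\overline{F(-\bar z)}$, so that $\tilde F=\bar F$ on the imaginary axis. The polynomial $1+Q\tilde Q$ has degree $2k$, is positive on that axis, and equals $1$ at the origin. Its zeros are symmetric about the axis. Hence

$$1+Q\tilde Q=P\tilde P,\qquad P(z)=\prod_{j=1}^k(1+z/\zeta_j),\qquad\operatorname{Re}\zeta_j>0 .$$

Put $\rho_j=|\zeta_j|$, and let $\sigma_0$, $\mathcal T$ and $\sigma$ be as in Lemma 3.1. Define

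$$\Theta(z)=\prod_{j=1}^k\frac{1-z/\zeta_j}{1+z/\bar\zeta_j},\qquad 
\Omega(z)=\Theta(z)\frac{\tilde P(z)}{P(z)}=\prod_{j=1}^k\frac{z^2-2z\operatorname{Re}\zeta_j+\rho_j^2}{z^2+2z\operatorname{Re}\zeta_j+\rho_j^2}.$$

Every factor in these two products has modulus one on the imaginary axis. Since $\Omega=\Theta(1+Q\tilde Q)/P^2$, the identity $Q=(1-\Omega)Q+\Omega Q$ becomes

$$Q=f_0+f_1Q+f_2Q^2,\qquad f_0=\frac{\Theta Q}{P^2},\quad f_1=1-\Omega,\quad f_2=\frac{\Theta\tilde Q}{P^2}. \tag{3.3}$$

All poles of the $f_l$ lie in $\operatorname{Re}z<0$. We estimate these functions at $z=\mathrm it$, $t\ne0$.

The distance of the $j$th factor of $\Omega(\mathrm it)$ from $1$ is

$$\frac{4|t|\operatorname{Re}\zeta_j}{\big[(\rho_j^2-t^2)^2+4t^2(\operatorname{Re}\zeta_j)^2\big]^{1/2}}.$$

For fixed $\rho_j$ this is nondecreasing in $\operatorname{Re}\zeta_j\in(0,\rho_j]$, so it is at most $4\omega(t,\rho_j)$. Therefore

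$$|f_1(\mathrm it)|\le\min\{2,\ 4\sigma_0(t)\}\le5\sigma(t). \tag{3.4}$$

On the imaginary axis $|P|^2=1+|Q|^2$ and $|f_0|=|f_2|=|Q|/|P|^2\le\frac12$. Let $u_j=\min\{\rho_j/|t|,\ |t|/\rho_j\}$ and $U=\sum_ju_j$. Since $\omega(t,\rho_j)=u_j/(1+u_j^2)$, we have $U\le2\sigma_0(t)$. We claim that $|f_0(\mathrm it)|\le2U$. We may assume $U\le\frac12$, and we distinguish two cases.

(a) Suppose that $\rho_m\le|t|$ for some $m$. Then $|1+\mathrm it/\zeta_m|\ge(1-u_m)/u_m$, while $|1+\mathrm it/\zeta_j|\ge1-u_j$ for every $j$. Thus $|P(\mathrm it)|\ge(1-U)/u_m\ge1/(2U)$, and $|f_0|\le1/|P|\le2U$.

(b) Suppose that $\rho_j>|t|$ for all $j$. Because $Q(0)=0$, the derivative of $t\mapsto|P(\mathrm it)|^2$ vanishes at the origin, that is, $\sum_j\operatorname{Re}(\mathrm i/\zeta_j)=0$. Hence

$$\log|P(\mathrm it)|^2=\sum_j\log\big(1+2t\operatorname{Re}(\mathrm i/\zeta_j)+u_j^2\big)\le\sum_ju_j^2\le U^2,$$

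and $|f_0|^2\le1-|P|^{-2}\le\log|P|^2\le U^2$.

This proves the claim, and so

$$|f_0(\mathrm it)|=|f_2(\mathrm it)|\le\min\{\tfrac12,\ 4\sigma_0(t)\}\le4\sigma(t). \tag{3.5}$$

It remains to construct $\psi$. Let $p=|\mathcal T|$. The function $u\mapsto\sum_{\tau\in\mathcal T}\tau/(\tau^2-u)$ has a zero between any two consecutive poles. These $p-1$ zeros, say $a_1^2,\dots,a_{p-1}^2$ with $a_l>0$, are all of its finite zeros. Therefore

$$\psi(z)=\Big(\sum_{\tau\in\mathcal T}\tau\Big)^{1/2}\ \frac{\prod_{l=1}^{p-1}(z+a_l)}{\prod_{\tau\in\mathcal T}(z+\tau)}$$

has the required form and satisfies $|\psi(\mathrm it)|^2=\sum_\tau\tau/(\tau^2+t^2)$. Thus $z\psi^2$ has modulus $\sigma(t)$ at $z=\mathrm it$, and it has no zeros or poles in $\operatorname{Re}z>0$.

Put $g_l=f_l/(z\psi^2)$. Then (3.3) is (3.1). By (3.4), (3.5) and Lemma 3.1, the bounds (3.2) hold on the imaginary axis away from the origin. The four rational functions in (3.2) therefore have no poles on the axis or at infinity, and they have none in $\operatorname{Re}z>0$. The maximum principle completes the proof. □

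### 3.2. *Polynomials in $C$ and the error of MPE*

We use von Neumann's inequality [17] in its half-plane form: if $D_{\rm h}$ is positive definite and $f$ is analytic in $\operatorname{Re}z>0$, then $\|f(D)\|\le\sup_{\operatorname{Re}z>0}|f(z)|$.

**Theorem 3.3.** *Let $C\in\mathcal S_\theta$ and $k\ge1$. Every polynomial $Q$ of degree at most $k$ satisfies*

$$\|Q(C)\|'\le120\,L\,(12k)^\beta\,\|Q(C)\|. \tag{3.6}$$

**Proof.** Put $\nu=(12k)^\beta$. We first show that every function $\psi$ with the properties in Lemma 3.2 satisfies

$$\|C\psi(C)x\|\le L\sqrt{3\nu}\,\|x\|',\qquad\|\psi(C)x\|'\le\sqrt{3\nu}\,\|x\|\qquad\text{for all }x. \tag{3.7}$$

Fix $x\ne0$. Let $\mathcal K$ be the span of $x$ and the vectors $(C+\tau I)^{-1}x$, $\tau\in\mathcal T$, and let $\hat C$ be the orthogonal compression of $C$ to $\mathcal K$. Then $\hat C\in\mathcal S_\theta$, and the energy norms of $\hat C$ and $C$ agree on $\mathcal K$. Since $4\dim\mathcal K\le4(2k+1)\le12k$, the inequalities (2.3) hold for $\hat C$ with the present $\nu$.

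The vector $y=(C+\tau I)^{-1}x$ lies in $\mathcal K$ and satisfies $(\hat C+\tau I)y=x$. By partial fractions,

$$\psi(\hat C)x=\psi(C)x,\qquad \hat C\psi(\hat C)x=C\psi(C)x.$$

For $g(z)=z^{1/2}\psi(z)$, von Neumann's inequality and (3.2) give $\|g(\hat C)\|\le\sqrt3$. Hence

$$\|C\psi(C)x\|=\|g(\hat C)\hat C^{1/2}x\|\le L\sqrt{3\nu}\,\|x\|',\qquad
\|\psi(C)x\|'\le\sqrt\nu\,\|g(\hat C)x\|\le\sqrt{3\nu}\,\|x\|,$$

which is (3.7).

Next let $Q_0=Q-Q(0)$. We claim that for every $D$ commuting with $C$,

$$\|DQ_0(C)\|'\le39L\nu\,\|D\|\,\|Q_0(C)\|. \tag{3.8}$$

This is trivial if $Q_0(C)=0$. Otherwise, by homogeneity, we may assume $\|Q_0(C)\|=1$. Apply Lemma 3.2 to $Q_0$ and put $E=\sum_{l=0}^2g_l(C)Q_0(C)^l$. Von Neumann's inequality gives $\|E\|\le13$, and (3.1) gives

$$DQ_0(C)=\psi(C)\cdot DE\cdot C\psi(C).$$

Applying (3.7) to the two outer factors proves (3.8).

Finally, put $q=\|Q(C)\|$. If $|Q(0)|\le2q$, then $\|Q_0(C)\|\le3q$, and (3.8) with $D=I$ gives $\|Q(C)\|'\le(2+117L\nu)q$. If $|Q(0)|>2q$, then $Q_0(C)$ is invertible, and $D=Q(C)Q_0(C)^{-1}$ satisfies

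$$\|D\|\,\|Q_0(C)\|\le q\,\frac{|Q(0)|+q}{|Q(0)|-q}\le3q .$$

In this case (3.8) gives $\|Q(C)\|'\le117L\nu q$. In both cases (3.6) holds. □

We can now replace (1.1).

**Theorem 3.4.** *Let $C\in\mathcal S_\theta$. For every $x_0$ and every $k\ge1$, the error of MPE satisfies*

$$\|e_k\|'\le L^2M_k\,\Gamma_k\,\|e_0\|',\qquad M_k=\min\big\{120\,(12k)^\beta,\ \big(4+\log(L\kappa)\big)^\beta\big\}. \tag{3.9}$$

**Proof.** In (2.2) take a polynomial $Q$ that attains $\Gamma_k$. Bound $\|Q(C)\|'$ by Theorem 3.3 and by the last assertion of Lemma 2.3. □

*Note:* Every estimate of $\Gamma_k$, whether based on eigenvalues, pseudospectra or the numerical range, now gives an energy norm estimate for MPE at a cost that is independent of $\kappa$ and $N$. For hermitian $C$ we have $L=M_k=1$, and (3.9) is the usual bound for the conjugate gradient method. Theorem 3.4 also shows that MPE restarted every $k$ steps converges for all $x_0$ whenever $L^2M_k\Gamma_k<1$.

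## 4. Optimality of the error bound

In this section $0<\theta<\pi/2$ is fixed. We first construct a matrix with geometrically graded eigenvalues. The use of such a grading is in the spirit of McIntosh's counterexample [12].

**Lemma 4.1.** *There is a constant $K=K(\theta)$ with the following property. Let $n\ge1$, $J=Kn^{1-\beta}$, $d_j=36^{-j}$ and $D=\operatorname{diag}(d_1,\dots,d_n)$. There is a real symmetric matrix $V$, with eigenvalues in $[\frac57,\frac75]$, such that $C_0=VDV^{-1}$ satisfies $(x,C_0x)\neq0$ and $|\arg(x,C_0x)|<\theta$ for all $x\ne0$. Moreover, with $w(x)=D^{1/2}V^{-1}x$ and with the energy norm of $C_0$,*

(a) *$\big|\sum_jw_j(x)\big|\le J^{1/2}\|x\|'$ for all $x$;*

(b) *the real vector $v$ defined by $w_j(v)=(-1)^j$ has $\|v\|'\le J^{1/2}$.*

**Proof.** Let $h(z)=\big((1+z)/(1-z)\big)^\beta$ for $|z|<1$, and let

$$h(z/6)\,h\big(1/(6z)\big)=\sum_{m\in\mathbb Z}b_mz^m,\qquad\tfrac16<|z|<6 .$$

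The coefficients $b_m=b_{-m}$ are real. The $n\times n$ Toeplitz matrix $G=(b_{j-l})$ has the symbol $|h(\mathrm e^{\mathrm it}/6)|^2$, whose values lie in $[(\frac57)^2,(\frac75)^2]$. We take $V=G^{1/2}$.

With $w=w(x)$ we have $(x,C_0x)=(w,D^{-1/2}GD^{1/2}w)$, and $D^{-1/2}GD^{1/2}=(6^{j-l}b_{j-l})$. The numbers $6^mb_m$ are the Fourier coefficients of

$$a(t)=h(\mathrm e^{\mathrm it})\,h(\mathrm e^{-\mathrm it}/36).$$

This follows by letting $|z|\to6$, the convergence being dominated by a multiple of $|t|^{-\beta}$. Thus

$$(x,C_0x)=\frac1{2\pi}\int_{-\pi}^\pi a(t)|\hat w(t)|^2\,\mathrm dt,\qquad\hat w(t)=\sum_{j=1}^nw_j\mathrm e^{\mathrm ijt}. \tag{4.1}$$

For $0<t<\pi$ we have $h(\mathrm e^{\mathrm it})=\mathrm e^{\mathrm i\theta}\cot^\beta(t/2)$. The second factor of $a(t)$ has argument in $(-\theta,0)$ and modulus in $[\frac12,2]$. Also $a(-t)=\overline{a(t)}$. Hence $|\arg a(t)|<\theta$ almost everywhere, which proves the assertion about $(x,C_0x)$. We also obtain

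$$(2L)^{-1}|\cot(t/2)|^\beta\le\operatorname{Re}a(t)\le2|\cot(t/2)|^\beta. \tag{4.2}$$

Let $\phi(t)=\sum_{j=1}^n\mathrm e^{\mathrm ijt}$ and

$$I_n=\frac1{2\pi}\int_{-\pi}^\pi|\tan(t/2)|^\beta|\phi(t)|^2\,\mathrm dt .$$

We have $|\phi(t)|\le\min\{n,\pi/|t|\}$ and $\beta<1$. The range $|t|\le\pi/2$ therefore contributes $O(n^{1-\beta})$ to $I_n$, and the remaining range contributes $O(1)$. Choose $K$ so that $2LI_n\le Kn^{1-\beta}$ for all $n$.

Since $\sum_jw_j=(2\pi)^{-1}\int\hat w\,\bar\phi\,\mathrm dt$, the Cauchy–Schwarz inequality with weight $\operatorname{Re}a$, together with (4.1) and (4.2), gives $|\sum_jw_j|^2\le2LI_n\|x\|'^2$. This proves (a). For $x=v$ we have $\hat w(t)=\phi(t+\pi)$, so (4.1) and (4.2) give $\|v\|'^2\le2I_n$. This proves (b). □

A polynomial whose values at the $d_j$ have equal moduli and alternating signs thus loses a factor of order $n^\beta$ in the energy norm. To obtain a lower bound for all $Q\in\pi_k$, we split each eigenvalue into a close pair.

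Fix nonzero real numbers $\delta_1,\dots,\delta_n$. For $\varepsilon>0$ let $d_j'=d_j+\varepsilon\delta_j$, and put

$$C_\varepsilon=C_0\oplus V\operatorname{diag}(d_j')V^{-1},\qquad C=C_\varepsilon\oplus\operatorname{diag}(\Sigma). \tag{4.3}$$

Here $\Sigma$ is a possibly empty set of $k+1-2n$ positive numbers, different from the $d_j$ and $d_j'$. For small $\varepsilon$ we have $C\in\mathcal S_\theta$, by the strict inequality in Lemma 4.1 and the compactness of the unit sphere. The matrix $C$ is real and has $k+1$ distinct positive eigenvalues, so $\Gamma_k>0$. Its eigenvector matrix $V\oplus V\oplus I$ has condition number at most $49/25<2$.

For each eigenvalue $\lambda$ of $C$ let $\ell(\lambda)=\prod_{\lambda'\ne\lambda}\lambda'/(\lambda'-\lambda)$, the product being over the other eigenvalues. Lagrange interpolation at the origin gives

$$\sum_\lambda\ell(\lambda)Q(\lambda)=1\quad\text{for all }Q\in\pi_k,\qquad\quad\Gamma_k\le2\Big/\sum_\lambda|\ell(\lambda)|. \tag{4.4}$$

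The inequality follows by taking the polynomial with the values $\operatorname{sgn}\ell(\lambda)/\sum_{\lambda'}|\ell(\lambda')|$.

**Lemma 4.2.** *Let $u=(v\oplus v)/\|v\oplus v\|'$, where the energy norm is that of $C_\varepsilon$. Suppose that $\alpha=\alpha(\varepsilon)>0$ is such that*

$$\ell(d_j)/\alpha\to(-1)^j,\qquad\ell(d_j')/\alpha\to-(-1)^j\qquad\text{as }\varepsilon\to0. \tag{4.5}$$

*Then, for all sufficiently small $\varepsilon$, every polynomial $Q$ satisfies*

$$\Big|\sum_{j=1}^n\big[\ell(d_j)Q(d_j)+\ell(d_j')Q(d_j')\big]\Big|\le3\alpha J\,\|Q(C_\varepsilon)u\|'. \tag{4.6}$$

**Proof.** The sum in (4.6) equals $\alpha F_\varepsilon\big(Q(C_\varepsilon)(v\oplus v)\big)$, where

$$F_\varepsilon(x\oplus y)=\alpha^{-1}\sum_{j=1}^n(-1)^j\big[\ell(d_j)w_j(x)+\ell(d_j')w_j(y)\big].$$

As $\varepsilon\to0$, this functional tends to $F_0(x\oplus y)=\sum_jw_j(x)-\sum_jw_j(y)$, and the energy norm of $C_\varepsilon$ tends to that of $C_0\oplus C_0$. In the limiting norm, both the functional $F_0$ and the vector $v\oplus v$ have norm at most $\sqrt{2J}$, by Lemma 4.1. The product of the norms of $F_\varepsilon$ and $v\oplus v$ is therefore less than $3J$ for small $\varepsilon$. □

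In the next two proofs we write $p_j=\prod_{m\ne j}\big(d_m/(d_m-d_j)\big)^2$.

**Theorem 4.3.** *Let $0<\theta<\pi/2$. There is a constant $c=c(\theta)>0$ with the following property. For every $k\ge1$ and every $\kappa_0\ge144L^2$ there are a real matrix $C\in\mathcal S_\theta$ of order $k+1$, with $\operatorname{cond}(C_{\rm h})\le\kappa_0$ and $\Gamma_k>0$, and a real vector $e_0\ne0$, such that*

$$\|Q(C)e_0\|'\ge c\,\min\{k,\log\kappa_0\}^{\beta}\;\Gamma_k\,\|e_0\|'\qquad\text{for all }Q\in\pi_k. \tag{4.7}$$

*The matrix $C$ has positive eigenvalues and an eigenvector matrix of condition number less than $2$.*

**Proof.** Let $n$ be the largest integer with $2n\le k+1$ and $4L^2\,36^n\le\kappa_0$. Then $n\ge1$, and $n\ge c_1(\theta)\min\{k,\log\kappa_0\}$ for some $c_1(\theta)>0$. In (4.3) take a fixed set $\Sigma\subset[1,2]$ and

$$\delta_j=(-1)^jd_j\,p_j\prod_{\lambda\in\Sigma}\frac{\lambda}{\lambda-d_j}.$$

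The product $\ell(d_j)$ contains the factor $d_j'/(\varepsilon\delta_j)$, and $\ell(d_j')$ contains the factor $-d_j/(\varepsilon\delta_j)$. In both, the product of the remaining factors tends to $p_j\prod_{\lambda\in\Sigma}\lambda/(\lambda-d_j)$. Hence (4.5) holds with $\alpha=1/\varepsilon$. By (4.4), $\Gamma_k\le2\varepsilon/n$ for small $\varepsilon$.

Let $e_0=u\oplus y$, where $y$ is a fixed real vector with no zero entries and with energy norm one. If $\Sigma$ is empty, $y$ is omitted. The numbers $\ell(\lambda)$, $\lambda\in\Sigma$, stay bounded as $\varepsilon\to0$. Thus (4.4) and (4.6) give, uniformly in $Q\in\pi_k$ and for small $\varepsilon$,

$$1\le\big(3J/\varepsilon+O(1)\big)\|Q(C)e_0\|'\le(4J/\varepsilon)\,\|Q(C)e_0\|' .$$

Since $\|e_0\|'\le\sqrt2$, we obtain

$$\frac{\|Q(C)e_0\|'}{\Gamma_k\|e_0\|'}\ge\frac{n}{12J}=\frac{n^\beta}{12K},$$

which implies (4.7).

Finally, for small $\varepsilon$ we have $\|C_{\rm h}\|\le\|C\|\le2$ and $\|C^{-1}\|\le2\cdot36^n$. By (2.1), $\operatorname{cond}(C_{\rm h})\le4L^2\,36^n\le\kappa_0$. □

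The error of MPE has the form $Q(C)e_0$ with $Q\in\pi_k$, so Theorems 3.4 and 4.3 answer the question raised in the introduction. For $0<\theta<\pi/2$, $k\ge1$ and $\kappa_0\ge144L^2$,

$$\sup\frac{\|e_k\|'}{\Gamma_k\|e_0\|'}\ \asymp\ \min\{k,\log\kappa_0\}^{2\theta/\pi}.$$

The supremum is over all $C\in\mathcal S_\theta$ with $\operatorname{cond}(C_{\rm h})\le\kappa_0$ and $\Gamma_k>0$, and over all $e_0\ne0$. The implied constants depend only on $\theta$. Taking in (4.7) a polynomial that attains $\Gamma_k$ shows that the exponent in Theorem 3.3 is also best possible.

In the examples just given, the error is still small, although much larger than $\Gamma_k\|e_0\|'$. Our last result shows that the loss can cancel the reduction almost entirely.

**Theorem 4.4.** *Let $0<\theta<\pi/2$, $0<\eta<1$ and $k=2n\ge2$, and let $K$ be the constant of Lemma 4.1. There are a real matrix $C\in\mathcal S_\theta$ of order $k+1$ and a real vector $e_0\neq0$ such that*

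$$\Gamma_k\le\frac{6K}{\eta\,n^{\beta}}\qquad\text{and}\qquad\|Q(C)e_0\|'\ge(1-\eta)\|e_0\|'\quad\text{for all }Q\in\pi_k .$$

*The matrix $C$ has positive eigenvalues and an eigenvector matrix of condition number less than $2$.*

**Proof.** Let $\alpha=\eta/(6J)$. In (4.3) take $\Sigma=\{\varepsilon\}$ and $\delta_j=-(-1)^jp_j/\alpha$. As $\varepsilon\to0$,

$$\ell(\varepsilon)\to1,\qquad\ell(d_j)=\frac{\varepsilon}{\varepsilon-d_j}\cdot\frac{d_j'}{\varepsilon\delta_j}\,\big(p_j+o(1)\big)\to(-1)^j\alpha,$$

and similarly $\ell(d_j')\to-(-1)^j\alpha$. Thus (4.5) holds and $\sum_\lambda|\ell(\lambda)|\to1+2n\alpha$. By (4.4), $\Gamma_k\le1/(n\alpha)=6K/(\eta n^\beta)$ for small $\varepsilon$.

Let $e_0=\big((\eta/2)^{1/2}u\big)\oplus\varepsilon^{-1/2}$. For $Q\in\pi_k$ put $m=\|Q(C_\varepsilon)u\|'$. Then

$$\|e_0\|'^2=1+\tfrac12\eta,\qquad\|Q(C)e_0\|'^2=\tfrac12\eta\,m^2+|Q(\varepsilon)|^2 .$$

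By (4.4), (4.6) and the Cauchy–Schwarz inequality,

$$1\le\tfrac12\eta\,m+|\ell(\varepsilon)|\,|Q(\varepsilon)|\le\big(\tfrac12\eta+\ell(\varepsilon)^2\big)^{1/2}\|Q(C)e_0\|'.$$

For small $\varepsilon$ we have $\ell(\varepsilon)^2\le1+\frac12\eta$. Hence $\|Q(C)e_0\|'/\|e_0\|'\ge1/(1+\eta)\ge1-\eta$. □

Thus in every sector of positive angle there are matrices for which $k$ steps of RRE reduce every initial residual by any prescribed factor, while for some initial vector $k$ steps of MPE make almost no progress in the energy norm. By Theorem 3.4, this can happen only when $\Gamma_k$ is at least of order $k^{-2\theta/\pi}$.

## References

[1] W. Arendt, S. Bu and M. Haase, Functional calculus, variational methods and Liapunov's theorem, *Arch. Math.* **77** (2001) 65–75.

[2] B. Beckermann, Image numérique, GMRES et polynômes de Faber, *C. R. Math. Acad. Sci. Paris* **340** (2005) 855–860.

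[3] P.N. Brown, A theoretical comparison of the Arnoldi and GMRES algorithms, *SIAM J. Sci. Stat. Comput.* **12** (1991) 58–78.

[4] S. Cabay and L.W. Jackson, A polynomial extrapolation method for finding limits and antilimits of vector sequences, *SIAM J. Numer. Anal.* **13** (1976) 734–752.

[5] T. Chen and G. Meurant, Near-optimal convergence of the full orthogonalization method, *Electron. Trans. Numer. Anal.* **60** (2024) 421–427.

[6] R. Chill and S. Król, Note on the Kato property of sectorial forms, arXiv:2101.08357, 2021.

[7] M. Crouzeix and C. Palencia, The numerical range is a $(1+\sqrt2)$-spectral set, *SIAM J. Matrix Anal. Appl.* **38** (2017) 649–655.

[8] E.B. Davies, Lipschitz continuity of functions of operators in the Schatten classes, *J. London Math. Soc.* **37** (1988) 148–157.

[9] A. Greenbaum and L.N. Trefethen, GMRES/CR and Arnoldi/Lanczos as matrix approximation problems, *SIAM J. Sci. Comput.* **15** (1994) 359–368.

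[10] T. Kato, Fractional powers of dissipative operators, *J. Math. Soc. Japan* **13** (1961) 246–274.

[11] R. Mathias, The Hadamard operator norm of a circulant and applications, *SIAM J. Matrix Anal. Appl.* **14** (1993) 1152–1167.

[12] A. McIntosh, On the comparability of $A^{1/2}$ and $A^{*1/2}$, *Proc. Amer. Math. Soc.* **32** (1972) 430–434.

[13] Y. Saad, Krylov subspace methods for solving large unsymmetric linear systems, *Math. Comp.* **37** (1981) 105–126.

[14] Y. Saad and M.H. Schultz, GMRES: a generalized minimal residual algorithm for solving nonsymmetric linear systems, *SIAM J. Sci. Stat. Comput.* **7** (1986) 856–869.

[15] A. Sidi, Extrapolation vs. projection methods for linear systems of equations, *J. Comput. Appl. Math.* **22** (1988) 71–88.

[16] A. Sidi, Minimal polynomial and reduced rank extrapolation methods are related, *Adv. Comput. Math.* **43** (2017) 151–170.

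[17] J. von Neumann, Eine Spektraltheorie für allgemeine Operatoren eines unitären Raumes, *Math. Nachr.* **4** (1951) 258–281.

[18] O. Widlund, A Lanczos method for a class of nonsymmetric systems of linear equations, *SIAM J. Numer. Anal.* **15** (1978) 801–812.
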